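# On the Set Covering Polytope: All the Facets with Right-Hand Side k

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng described the facets of a full-dimensional set covering polytope that have integer coefficients and right-hand side 2, and later work settled right-hand side 3. We treat every right-hand side $k\ge2$. For a matrix with $n$ columns we construct a class of fewer than $(2\sqrt k)^n$ valid inequalities that contains all these facets. We give necessary and sufficient conditions for a member to define a facet: an odd cycle condition, a lifting condition, and a rank condition that is vacuous for $k=2$. The order $\sqrt k$ is optimal. For fixed $k$, the largest possible number of such facets is $\varphi_k^{\,n+o(n)}$, where $\sqrt{2k}/e<\varphi_k<2\sqrt k$ and $\varphi_3=1+3^{1/3}$. The corresponding growth rate for minimal inequalities is much larger, namely $(1+o(1))k/\ln k$ as $k\to\infty$. Finally, for fixed $k$ we generate all the facets with right-hand side $k$ in time $(2\sqrt k)^n$ times a polynomial.

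## 1. Introduction

Let $A$ be an $m\times n$ matrix of zeros and ones, with column set $N$. The set covering problem asks for the minimum of a linear function over

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^N: Ax\ge 1\}.$$

A *cover* is a set of columns whose incidence vector lies in $P_I(A)$. Throughout, $m\ge1$ and every row has at least two ones, so that $P_I(A)$ is full dimensional. We often specify $A$ by its covers. These may be any family that is closed under taking supersets, omits $\emptyset$ and contains all sets of size $n-1$: the rows are then the complements of the maximal sets outside the family. We write $\chi^C$ for the incidence vector of $C$, and $u(C):=\sum_{j\in C}u_j$.

Apart from the bounds $0\le x_j\le1$, every facet of $P_I(A)$ can be written, for some integer $k\ge2$, as

$$\alpha x\ge k,\qquad \alpha\in\{0,1,\dots,k\}^N. \tag{1.1}$$

The coefficients need not be relatively prime. Given $k$, we call $\alpha$ *valid* if $\alpha(C)\ge k$ for every cover $C$. A valid $\alpha$ is *minimal* if lowering any positive coefficient destroys validity. Let $\mathcal M_k(A)$ be the set of minimal vectors in (1.1), and let $\mathcal F_k(A)\subseteq\mathcal M_k(A)$ be the set of those that define facets.

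Balas and Ng [2] determined $\mathcal M_2(A)$ and $\mathcal F_2(A)$. Their description has two parts. A minimal inequality can be reconstructed from the positions of its zeros, so there are at most $2^n$ candidates. A candidate defines a facet exactly when an odd cycle condition and a lifting condition hold. Sánchez-García, Sobrón and Vitoriano [12] characterized the minimal and the facet defining inequalities for $k=3$; see also Saxena [13].

In other directions, Cornuéjols and Sassano [6] studied facets with 0–1 left-hand sides, and Nobili and Sassano [10] constructed further families. Bienstock and Zuckerberg [4] gave, for fixed $k$, a polynomial-size extended relaxation that implies all valid inequalities (1.1), but it does not identify the facets among them. If the coefficients are unrestricted, a 0–1 polytope has $O((n-2)!)$ facets [8], and Castillo and Ferroni [5] recently showed that $(n-O(\log n))!$ can be attained. We know of no earlier determination of how the number of facets depends on $k$.

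Here we extend both parts of the Balas–Ng description to all $k$, with a class of candidates whose size is optimal up to a constant factor in the base. Put

$$q_k:=\lfloor\sqrt k\rfloor+\Big\lfloor\frac{k-1}{\lfloor\sqrt k\rfloor}\Big\rfloor ,$$

so that $q_2=2$. Let $f(n,k)$ and $g(n,k)$ be the largest values of $|\mathcal F_k(A)|$ and $|\mathcal M_k(A)|$ over matrices with $n$ columns. We shall see that the limits

$$\varphi_k:=\lim_{n\to\infty}f(n,k)^{1/n},\qquad \mu_k:=\lim_{n\to\infty}g(n,k)^{1/n}$$

exist. Our results, for $k\ge2$, are as follows.

1. *A valid inequality (1.1) defines a facet if and only if it satisfies the three conditions of Theorem 2.4.*
2. *All of $\mathcal F_k(A)$ lies in an explicit class $\mathcal C_k(A)$ of at most $q_k^n<(2\sqrt k)^n$ valid vectors* (Theorem 3.2).
3. *We have $\sqrt{2k}/e<\varphi_k<2\sqrt k$. Moreover $\varphi_2=2$ and $\varphi_3=\mu_3=1+3^{1/3}$* (Theorem 4.3).
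4. *As $k\to\infty$, $\mu_k=(1+o(1))\,k/\ln k$* (Theorem 5.1).
5. *The set $\mathcal F_k(A)$ can be listed in time $q_k^n\,(mn^k)^{O(1)}$* (Theorem 6.1).

Statement 1 is obtained by elementary elimination. The main contribution is in statements 2–4. They show in particular that, for large $k$, one cannot reach a class of the right size by first collecting all the minimal inequalities. We do not determine whether $\varphi_k/\sqrt k$ converges.

The following example shows what changes beyond $k=2$.

**Example 1.1.** Split $N$ into $s\ge4$ triples. Let the covers be the sets that have at least three elements, or have two elements in one triple. Choose one column from each triple and give it coefficient 1, and give the other columns coefficient 2. Then $\alpha x\ge3$ is valid. Equality holds for any three chosen columns, and for a chosen column together with another column of its triple. These vectors span $\mathbb R^N$. We obtain $3^{n/3}$ facets, none of which has a zero coefficient. ∎

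## 2. The Facets with Right-Hand Side $k$

Fix an integer $\theta$ with $1\le\theta\le k-1$, and let $t:=\lfloor (k-1)/\theta\rfloor\ge1$. A *$\theta$-seed* is a vector $\lambda\in\{0,\dots,\theta-1\}^L$, where $L\subseteq N$. The $\theta$-seed of a vector $\alpha$ in (1.1) is its restriction to $\{j:\alpha_j<\theta\}$.

Given a seed $\lambda$, put $H:=N\setminus L$. For $C\subseteq H$ define

$$b(C):=\max\big(\{0\}\cup\{k-\lambda(D): D\subseteq L,\ C\cup D\text{ is a cover}\}\big).$$

We call $\lambda$ *admissible* if $b(\emptyset)=0$. Its *residual polyhedron* is

$$R(\lambda):=\{y\in\mathbb R^H:\ y_j\ge\theta\ \ (j\in H),\quad y(C)\ge b(C)\ \ (C\subseteq H,\ 1\le|C|\le t)\}.$$

If $H=\emptyset$, this is a single point.

**Lemma 2.1.** *Let $y\in\mathbb R^H$ have all entries at least $\theta$. Then $(\lambda,y)x\ge k$ is valid for $P_I(A)$ if and only if $\lambda$ is admissible and $y\in R(\lambda)$.*

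*Proof.* Validity means that $y(C)\ge b(C)$ for all $C\subseteq H$. For $C=\emptyset$ this is admissibility. For $|C|>t$ it is automatic, since $y(C)\ge(t+1)\theta\ge k\ge b(C)$. ∎

The simplest choice is $\theta=\lceil k/2\rceil$. Then $t=1$, and $R(\lambda)$ has a least element. For admissible $\lambda$ we set

$$\alpha^\lambda_j:=\begin{cases}\lambda_j,& j\in L,\\ \max\{\theta,\,b(\{j\})\},& j\in H.\end{cases} \tag{2.1}$$

For $k=2$ the seed is just a set $L$ of zero positions. A column outside $L$ then receives coefficient 2 if it covers all rows missed by $L$, and 1 otherwise, as in [2].

For a valid $\alpha$ let $J_0:=\{j:\alpha_j=0\}$. A set $T\subseteq N\setminus J_0$ is *tight* if $\alpha(T)=k$ and $T\cup J_0$ is a cover. Tight sets have at most $k$ elements.

**Theorem 2.2.** *Let $\theta=\lceil k/2\rceil$. Every valid $\alpha$ in (1.1) satisfies $\alpha\ge\alpha^\lambda$, where $\lambda$ is its $\theta$-seed. For every admissible $\lambda$ the vector $\alpha^\lambda$ is valid. It is minimal if and only if each column $j$ with $1\le\alpha^\lambda_j\le\theta$ belongs to a tight set.*

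*Proof.* The first two assertions follow from Lemma 2.1. A positive coefficient cannot be lowered precisely when its column lies in a cover of weight $k$, that is, in a tight set. If $\alpha^\lambda_j>\theta$, such a cover is $D\cup\{j\}$, where $D$ attains $b(\{j\})$. ∎

We turn to facets, starting with a standard observation.

**Lemma 2.3.** *A valid inequality (1.1) defines a facet if and only if*

*(a) the incidence vectors of the tight sets span $\mathbb R^{N\setminus J_0}$, and*

*(b) for each $z\in J_0$ there is a tight set $T$ such that $T\cup(J_0\setminus\{z\})$ is a cover.*

*Proof.* The hyperplane $\alpha x=k$ misses the origin. Hence it defines a facet exactly when the incidence vectors of the covers of weight $k$ span $\mathbb R^N$.

*Necessity.* Deleting the coordinates in $J_0$ gives (a). If (b) fails for $z$, every cover of weight $k$ contains $z$. The nonzero linear form $\alpha x-kx_z$ then vanishes on all these covers, a contradiction.

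*Sufficiency.* By (b), each unit vector $\chi^{\{z\}}$, $z\in J_0$, is the difference of two covers of weight $k$. The span therefore also contains $\chi^T$ for every tight $T$, and by (a) it is $\mathbb R^N$. ∎

All columns with coefficient at least $k/2$ can be eliminated from (a) by means of a graph. A related elimination is used in [3, Lemma 9] to bound the size of coefficients. Let

$$I:=\{j:0<\alpha_j<k/2\},\qquad V:=\{j:\alpha_j\ge k/2\}.$$

A tight set containing two columns of $V$ contains nothing else. Let $G$ be the graph on $V$ whose edges are these tight pairs. Fix a proper colouring $\sigma_j\in\{1,-1\}$ of each bipartite component of $G$, isolated vertices included.

If a tight set $T$ meets $V$ in exactly one column $j$, we say that $T$ is *attached* to the component of $j$. If that component is bipartite, we put $v(T):=\sigma_j\chi^{T\cap I}$. Let $W$ be the matrix with column set $I$ and the following rows:

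- $\chi^{T\cap I}$, for each tight set $T$ that meets no bipartite component;
- $v(T)-v(T')$, for each two tight sets attached to the same bipartite component.

**Theorem 2.4.** *A valid inequality (1.1) defines a facet of $P_I(A)$ if and only if*

*(i) each component of $G$ contains an odd cycle or has a tight set attached to it;*

*(ii) for each $z\in J_0$ there is a tight set $T$ such that $T\cup(J_0\setminus\{z\})$ is a cover;*

*(iii) $W$ has rank $|I|$.*

*Proof.* By Lemma 2.3 it suffices to show that (i) and (iii) hold exactly when the system

$$u(T)=0\quad(T\text{ tight}),\qquad u\in\mathbb R^{I\cup V}, \tag{2.2}$$

has only the zero solution. The equations of the edges say that $u$ vanishes on each nonbipartite component, and that $u_j=\sigma_js_Q$ on each bipartite component $Q$, for some scalar $s_Q$.

After this substitution, a tight set meeting no bipartite component gives $u(T\cap I)=0$. A tight set attached to a bipartite component $Q$ gives $s_Q=-v(T)u_I$. These equations can be solved for the scalars $s_Q$ if and only if $Wu_I=0$. In that case $s_Q$ is determined if $Q$ has an attached set, and is free otherwise.

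The solution space of (2.2) thus has dimension $|I|-\operatorname{rank}W$ plus the number of components violating (i). ∎

For $k=2$ we have $I=\emptyset$, and the attached sets are the singletons with coefficient 2. Theorem 2.4 then becomes the facet theorem of Balas and Ng.

For $k=3$, any criterion must already decide a general rank question. Take a 3-uniform hypergraph on $n\ge5$ vertices, and let the covers be its edges and all sets of size at least 4. Then $x(N)\ge3$ defines a facet exactly when the incidence matrix of the hypergraph has rank $n$.

**Example 2.1.** Let $k=4$ and

$$A=\begin{pmatrix}1&1&1&1&0\\0&0&1&1&1\\0&1&0&1&1\\1&0&0&1&1\\0&1&1&0&1\\1&0&1&0&1\end{pmatrix}.$$

The seed $\lambda_1=\lambda_2=1$ yields, by (2.1), the inequality $x_1+x_2+2x_3+2x_4+3x_5\ge4$. The graph $G$ consists of the edge $\{3,4\}$ and the isolated vertex 5. The sets $\{1,2,3\}$ and $\{1,2,4\}$ are attached to the first component and give the row $(2,2)$ of $W$. The sets $\{1,5\}$ and $\{2,5\}$ are attached to the second and give $(1,-1)$. So the inequality defines a facet, although $G$ has no odd cycle. ∎

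## 3. The Class $\mathcal C_k$

Theorem 2.2 leaves up to $(\lceil k/2\rceil+1)^n$ candidates. For facets a much lower threshold is better: there are fewer seeds, while the residual polyhedra still have few vertices.

The next lemma adapts Bárány's volume argument (see [14]), which Elbassioni, Lotker and Seidel [7] used for polyhedra with 0–1 constraint matrices.

**Lemma 3.1.** *A polyhedron in $\mathbb R^h$ defined by inequalities $y(C)\ge b_C$, with $1\le|C|\le t$ and arbitrary real $b_C$, has at most $t^h$ vertices.*

*Proof.* For each vertex $v$ choose $h$ linearly independent constraint vectors $\chi^C$ that are active at $v$. Let $S_v$ be the convex hull of these vectors and the origin. This integral simplex has volume at least $1/h!$.

An interior point $c$ of $S_v$ is a positive combination of all the chosen vectors, so $v$ is the unique minimizer of $cy$ over the polyhedron. Hence the simplices $S_v$ have disjoint interiors. They all lie in $\{c\ge0:\sum_jc_j\le t\}$, which has volume $t^h/h!$. ∎

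Now take $\theta=\lfloor\sqrt k\rfloor$, so that $\theta+t=q_k$, and define

$$\mathcal C_k(A):=\{(\lambda,y):\ \lambda\text{ an admissible }\theta\text{-seed},\ y\text{ an integral vertex of }R(\lambda)\}.$$

These vectors are valid by Lemma 2.1. Their entries are at most $k$, because a coordinate exceeding $k$ occurs in no active constraint of $R(\lambda)$.

**Theorem 3.2.** *For every $k\ge2$, the set $\mathcal F_k(A)$ consists of the members of $\mathcal C_k(A)$ that satisfy (i)–(iii) of Theorem 2.4. Moreover,*

$$|\mathcal C_k(A)|\le q_k^n<(2\sqrt k)^n .$$

*Proof.* Let $\alpha=(\lambda,y)\in\mathcal F_k(A)$, where $\lambda$ is the $\theta$-seed of $\alpha$. By Lemma 2.1, $\lambda$ is admissible and $y\in R(\lambda)$. Suppose $y=(y'+y'')/2$ with $y',y''\in R(\lambda)$. Both $(\lambda,y')x\ge k$ and $(\lambda,y'')x\ge k$ are valid, so both hold with equality on every cover of $\alpha$-weight $k$. Those covers span $\mathbb R^N$, whence $y'=y''$. Thus $y$ is a vertex and $\alpha\in\mathcal C_k(A)$. Theorem 2.4 now gives the first assertion.

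There are $\binom nh\theta^{n-h}$ seeds with $|H|=h$. By Lemma 3.1,

$$|\mathcal C_k(A)|\le\sum_{h=0}^n\binom nh\theta^{n-h}t^h=q_k^n .$$

Finally, $\theta^2\le k\le\theta^2+2\theta$. The value of $q_k$ is $2\theta-1$ if $k=\theta^2$, is $2\theta$ if $\theta^2<k\le\theta^2+\theta$, and is $2\theta+1$ if $k\ge\theta^2+\theta+1$. In each case $q_k^2<4k$. ∎

The bound carries over to arbitrary 0–1 polytopes, with inequalities written in the form used in [3].

**Corollary 3.3.** *For $k\ge2$, a full-dimensional 0–1 polytope in $\mathbb R^N$ has fewer than $(4\sqrt k)^n$ facets of the form*

$$\sum_{j\notin J}\alpha_jx_j+\sum_{j\in J}\alpha_j(1-x_j)\ge k,\qquad J\subseteq N,\quad \alpha\in\{0,\dots,k\}^N .$$

*Proof.* Fix a set $J$ for which such a facet exists, and complement the variables in $J$. Then add every 0–1 point that is coordinatewise at least some vertex. The convex hull is a full-dimensional set covering polytope. The facet inequalities belonging to $J$ remain valid for it, and hence remain facet defining. Apply Theorem 3.2 and sum over the $2^n$ sets $J$. ∎

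## 4. Matrices with Many Facets

Consider two matrices with disjoint column sets $N_1,N_2$. Call $X\subseteq N_1\cup N_2$ a cover if $X\cap N_i$ is a cover of the $i$-th matrix for at least one $i$. If $\alpha^1$ and $\alpha^2$ are valid, then so is $(\alpha^1,\alpha^2)$, and their tight sets remain tight. Hence two minimal vectors give a minimal vector, and by Lemma 2.3 two facets give a facet.

It follows that $f$ and $g$ are supermultiplicative in $n$. For $n\ge2$ they lie between $1$ and $(k+1)^n$, so the limits $\varphi_k$ and $\mu_k$ exist by Fekete's lemma.

Our first construction uses an idea of Castillo and Ferroni [5]: take permutations as coefficient vectors, and encode triangular numbers by auxiliary variables. We put this idea in covering form with a prescribed right-hand side, and let many short permutations share the auxiliary variables. Set

$$r:=\lceil\log_2k\rceil,\qquad d:=\max\Big\{i:\binom{i+1}2\le k\Big\}.$$

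**Lemma 4.1.** *Let $s\ge1$ and $1\le d_1,\dots,d_s\le d$. There is a matrix $A$ with $3r+\sum_i d_i$ columns such that $\mathcal F_k(A)$ contains at least $\prod_i d_i!$ vectors without zero entries.*

*Proof.* The columns form blocks $B_1,\dots,B_s$ with $|B_i|=d_i$, together with a set $E=\{a_l,a'_l,c_l:0\le l<r\}$. Give $E$ the weights

$$\eta(a_l)=\eta(a'_l)=2^l,\qquad \eta(c_l)=k-2^l,$$

all of which lie between $1$ and $k-1$. Every integer from $0$ to $k$ is the weight of a subset of $E_0:=\{a_l,a_l':0\le l<r\}$. Declare $X$ a cover if

$$\eta(X\cap E)+\binom{|X\cap B_i|+1}{2}\ge k\quad\text{for some }i. \tag{4.1}$$

Every set missing just one column is a cover. Indeed, for $k=2$ the set $E$ consists of three columns of weight 1, and for $k\ge3$ we have $\eta(E)>2k$.

Let $\alpha$ agree with $\eta$ on $E$ and map each $B_i$ bijectively onto $\{1,\dots,d_i\}$. Any $p$ columns of one block have weight at least $\binom{p+1}2$, so $\alpha$ is valid. By Lemma 2.3 it remains to show that a vector $u$ with $u(T)=0$ for all tight $T$ is zero.

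The tight sets $\{a_l,c_l\}$ and $\{a'_l,c_l\}$ give $u(a_l)=u(a'_l)=-u(c_l)$. For $l<r-1$, the tight set $\{a_l,a'_l,c_{l+1}\}$ then gives $u(a_{l+1})=2u(a_l)$. Thus $u=u(a_0)\eta$ on $E_0$. A subset of $E_0$ of weight $k$ is tight, so $u(a_0)=0$, and $u$ vanishes on $E$.

For $1\le p\le d_i$, the $p$ lightest columns of $B_i$ form a tight set together with a subset of $E_0$ of weight $k-\binom{p+1}2$. Induction on $p$ shows that $u$ vanishes on $B_i$. ∎

The second construction introduces zero coefficients.

**Lemma 4.2.** *Suppose that for some matrix $A$ with $p$ columns, $\mathcal F_k(A)$ contains $K$ vectors without zero entries. Then for $n\ge p$,*

$$f(n,k)\ge K\binom np\,(n+1)^{-2k}.$$

*Proof.* For an $(n-p)$-subset $Z$ of $N$, at most $(n+1)^{2k}$ sets $Z'$ of the same size satisfy $|Z'\setminus Z|\le k$. A greedy choice therefore gives a family $\mathcal Z$ of at least $\binom np(n+1)^{-2k}$ such subsets, with $|Z'\setminus Z|\ge k+1$ for any two distinct members.

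For each $Z\in\mathcal Z$ place a copy $A_Z$ of $A$ on the columns $N\setminus Z$. Declare $X$ a cover if, for some $Z\in\mathcal Z$,

$$|Z\setminus X|\le1\quad\text{and}\quad X\setminus Z\text{ is a cover of }A_Z. \tag{4.2}$$

This family is closed under supersets, omits $\emptyset$ and contains all $(n-1)$-sets.

Let $\alpha$ be zero on $Z$ and equal to one of the $K$ given vectors on $N\setminus Z$. If $X$ satisfies (4.2) for this $Z$, then $\alpha(X)\ge k$. If it does so for some $Z'\ne Z$, then $X$ has at least $k$ columns outside $Z$, and again $\alpha(X)\ge k$. So $\alpha$ is valid.

Each tight set $T$ for $A_Z$ remains tight, and $T\cup(Z\setminus\{z\})$ is a cover for every $z\in Z$. By Lemma 2.3, $\alpha$ defines a facet. Different choices give different vectors. ∎

**Theorem 4.3.** *For every $k\ge2$,*

$$\frac{\sqrt{2k}}e<1+(d!)^{1/d}\le\varphi_k\le q_k<2\sqrt k .$$

*In particular $\varphi_2=2$. Furthermore, $\varphi_3=\mu_3=1+3^{1/3}$.*

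*Proof.* The upper bound is Theorem 3.2.

Suppose that Lemma 4.2 applies with $K=\Omega(\gamma^p)$ for all $p$ in an infinite arithmetic progression. Choose $p=\gamma n/(1+\gamma)+O(1)$. Then $\binom np\gamma^p=(1+\gamma)^{n-o(n)}$, and so $\varphi_k\ge1+\gamma$.

Lemma 4.1, with all blocks of size $d$, allows $\gamma=(d!)^{1/d}\ge d/e$. Since $(d+1)(d+2)>2k$, we have $d+3/2>\sqrt{2k}$, and therefore $1+d/e>\sqrt{2k}/e$. For $k=3$, Example 1.1 allows $\gamma=3^{1/3}$.

It remains to bound $\mu_3$ from above. Let $\alpha\in\mathcal M_3(A)$ and $J_i:=\{j:\alpha_j=i\}$. By validity and minimality, $J_3$ consists of the columns $j\notin J_0$ for which $J_0\cup\{j\}$ is a cover. Hence $J_0$ determines $J_3$. It also determines the graph $\Gamma$ on $N\setminus(J_0\cup J_3)$ whose edges are the pairs that complete $J_0$ to a cover.

Validity makes $J_1$ a stable set of $\Gamma$. Each column of $J_2$ lies in a tight set, and so has a neighbour in $J_1$. Thus $J_1$ is a maximal stable set. By the theorem of Moon and Moser [9], a graph on at most $p$ vertices has at most $3^{p/3}$ maximal stable sets. Therefore

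$$|\mathcal M_3(A)|\le\sum_{p=0}^n\binom np3^{p/3}=(1+3^{1/3})^n. \qquad ∎$$

The right-hand side may also grow with $n$.

**Corollary 4.4.** *Let $F(n,k)$ be the largest number of facets of an $n$-dimensional set covering polytope that can be written with nonnegative integer coefficients and right-hand side in $\{1,\dots,k\}$. There is an absolute constant $c>0$ such that, for all $n,k\ge2$,*

$$\big(c\min\{n,\sqrt k\}\big)^n\le F(n,k)\le\big(6\min\{n,\sqrt k\}\big)^n .$$

*Proof.* Right-hand side 1 can be scaled to 2. If $k\le n^2$, Theorem 3.2 gives $F(n,k)\le n^2(2\sqrt k)^n\le(6\sqrt k)^n$. In all cases the facets, scaled to right-hand side 1, are vertices of $\{y\ge0:y(C)\ge1\text{ for all covers }C\}$. Lemma 3.1 then gives $F(n,k)\le n^n$.

For the lower bound we may assume $k\le n^2$, since $F$ is nondecreasing in $k$. We may also assume that $n$ is large, since $F\ge1$ and $c$ can be decreased. Then $n':=n-3r\ge n/2$, and $d':=\min\{d,n'\}\ge\sqrt k/2$.

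Divide $n'$ columns as evenly as possible into $\lceil n'/d'\rceil$ blocks. Their sizes lie between $d'/2$ and $d'$. Lemma 4.1 gives at least

$$\big(\sqrt k/(4e)\big)^{n'}\ge\big(\sqrt k/(4e)\big)^n\,n^{-3r}$$

facets, and $n^{3r}=e^{O(\log^2n)}$. ∎

For $k=2$, every facet is obtained from a subset of the rows [2], so $|\mathcal F_2(A)|\le2^m$. For each larger $k$, the number of facets can be doubly exponential in $m$.

**Theorem 4.5.** *Fix $k\ge3$, so that $d\ge2$. For every $n>3r$ there is a matrix $A'$ with $n$ columns and $O_k(\log n)$ rows such that $|\mathcal F_k(A')|\ge(d!)^{\lfloor(n-3r)/d\rfloor}$.*

*Proof.* Take the matrix $A$ of Lemma 4.1 with all blocks but at most one of size $d$. Generate a random set $Y$ as follows. Choose $Y\cap E$ uniformly among the subsets of $E$ of weight less than $k$. Let $p\ge0$ be the largest integer with $\eta(Y\cap E)+\binom{p+1}2<k$. From each block $B_i$, independently, choose a uniformly random subset of size $\min\{p,d_i\}$. By (4.1), $Y$ is not a cover.

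Let $X$ be a noncover with $|X|\le k$. With probability at least $2^{-3r}$ we have $Y\cap E=X\cap E$, and then $|X\cap B_i|\le p$ for all $i$. Since $X$ meets at most $k$ blocks, $\Pr(X\subseteq Y)\ge2^{-3r-dk}$. There are at most $(n+1)^k$ such sets $X$. By the union bound, there are $O_k(\log n)$ outcomes $Y$ such that each $X$ lies in one of them. Let their complements be the rows of $A'$.

Every cover of $A$ is a cover of $A'$, and the two matrices have the same covers of size at most $k$. Hence the positive vectors of Lemma 4.1 are valid for $A'$ and keep their tight sets. By Lemma 2.3 they define facets. ∎

## 5. Minimal Inequalities Compared with Facets

For $k=2$ and $k=3$ we have found $\mu_k=\varphi_k$. For large $k$ the two rates are far apart.

**Theorem 5.1.** *Let $w$ be a positive integer and let $0<\varepsilon<1$, with $\varepsilon w>1$. Then*

$$|\mathcal M_k(A)|\le\left(\frac{w+k/\ln(\varepsilon w)}{1-\varepsilon}\right)^n. \tag{5.1}$$

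*Moreover, $\mu_k=(1+o(1))\,k/\ln k$ as $k\to\infty$.*

The proof uses the random ordering method of Paturi, Pudlák and Zane [11]. We bias the order so that large coefficients tend to come late.

*Proof.* For $\beta\in\mathbb Z_+^N$, let $\mathcal M^\beta$ be the set of $\alpha\in\mathcal M_k(A)$ with $\lfloor\alpha_j/w\rfloor=\beta_j$ for all $j$. We construct a random vector $a$, depending only on $A$ and $\beta$, and bound from below the probability that it equals a given member of $\mathcal M^\beta$.

First order the columns. Those with $\beta_j=0$ come first, in a fixed order. Every other column $j$ receives $\beta_j$ tickets. Shuffle all tickets uniformly, and order these columns by the positions of their last tickets. If $j\in C$ and $\beta_j>0$, then $j$ is the last column of $C$ with probability $\beta_j/\beta(C)$.

Next assign the entries of $a$ in this order. On reaching $j$, compute

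$$v_j:=\max\{k-a(C\setminus\{j\}):\ C\text{ is a cover whose last column is }j\},$$

with $v_j:=0$ if there is no such cover. With probability $\varepsilon$ set $a_j=v_j$. Otherwise choose $a_j$ uniformly from $\{w\beta_j,\dots,w\beta_j+w-1\}$.

Fix $\alpha\in\mathcal M^\beta$. By minimality, each $j$ with $\beta_j>0$ lies in a cover $C_j$ with $\alpha(C_j)=k$. Call $j$ *good* if it is the last column of $C_j$, and let $Y$ be the number of good columns. Since $w\beta(C_j)\le k$,

$$\mathbb E\,Y\ge w\beta(N)/k .$$

Suppose that $j$ is good and that all earlier entries of $a$ agree with $\alpha$. Then $v_j=\alpha_j$: validity gives $v_j\le\alpha_j$, and $C_j$ attains this value. So, conditionally on the order, the probability that $a=\alpha$ is at least

$$\varepsilon^Y\Big(\frac{1-\varepsilon}w\Big)^{n-Y}\ge(\varepsilon w)^Y\Big(\frac{1-\varepsilon}w\Big)^n .$$

Put $\gamma:=(w/k)\ln(\varepsilon w)>0$. Jensen's inequality gives

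$$\Pr(a=\alpha)\ge e^{\gamma\beta(N)}\Big(\frac{1-\varepsilon}w\Big)^n .$$

These events are disjoint for different $\alpha$, so $|\mathcal M^\beta|\le e^{-\gamma\beta(N)}\big(w/(1-\varepsilon)\big)^n$. Summing over $\beta$, and using $\sum_{i\ge0}e^{-\gamma i}\le1+1/\gamma$, proves (5.1).

For large $k$, take $\varepsilon=1/\ln k$ and $w=\lceil k/\ln^2k\rceil$. Then (5.1) yields $\mu_k\le(1+o(1))k/\ln k$.

For the reverse inequality, divide the columns into at least two blocks of size $s:=\lceil\ln k\rceil$. Let the covers be the sets that contain a block. Every nonnegative integer vector with sum $k$ on each block is minimal. Hence

$$\mu_k\ge\binom{k+s-1}{s-1}^{1/s}\ge\frac{k^{1-1/s}}{(s!)^{1/s}}\ge(1-o(1))\frac k{\ln k},$$

because $k^{-1/s}\ge1/e$ and $(s!)^{1/s}=(1+o(1))s/e$. ∎

## 6. Generating the Facets

By Theorem 5.1, a method that lists all minimal inequalities and then tests them has, for large $k$, worst-case growth rate at least $(1-o(1))k/\ln k$. The class $\mathcal C_k(A)$ avoids this. Let $\theta=\lfloor\sqrt k\rfloor$.

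**Procedure $\mathcal C_k$.** For each $\theta$-seed $\lambda$:

1. Compute $b(C)$ for $|C|\le t$, and discard $\lambda$ if it is not admissible.
2. List the vertices of $R(\lambda)$.
3. Output each integral $(\lambda,y)$ so obtained that satisfies (i)–(iii) of Theorem 2.4.

**Theorem 6.1.** *Procedure $\mathcal C_k$ lists $\mathcal F_k(A)$ without repetition, and can be carried out in time $q_k^n\,(mn^k)^{O(1)}$.*

*Proof.* Correctness follows from Theorem 3.2 and the uniqueness of the $\theta$-seed of a vector.

In Step 1 it is enough to examine sets $D$ that consist of all zero columns of $\lambda$ and at most $k-1$ other columns. In Step 3 there are at most $(n+1)^k$ possible tight sets. These steps therefore take time $(mn^k)^{O(1)}$ per seed and per vertex, respectively.

For Step 2 we use pivoting (see [1]) with the standard perturbation. Lower the right-hand side of the $i$-th constraint of $R(\lambda)$ by $\delta^i$, where $\delta>0$ is sufficiently small and of polynomial encoding length. The new polyhedron is pointed and nondegenerate, and each of its feasible bases is feasible for $R(\lambda)$.

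Lemma 3.1 allows arbitrary right-hand sides, so the perturbed polyhedron also has at most $t^{|H|}$ vertices. Its graph is connected. Starting from one vertex, found by linear programming, we can therefore visit all its feasible bases in time $(mn^k)^{O(1)}$ each.

Every vertex $v$ of $R(\lambda)$ arises from one of these bases. To see this, take an objective whose unique minimizer on $R(\lambda)$ is $v$. An optimal basis of the perturbed problem is primal and dual feasible for the original problem, so its original basic solution is $v$. Repeated vertices are removed by sorting.

Finally, the sum of $t^{|H|}$ over all seeds is $(\theta+t)^n=q_k^n$. ∎

For fixed $k\ge3$, Theorem 4.5 gives inputs with $O_k(\log n)$ rows whose output has $\Omega_k\big((d/e)^n\big)$ members, where $d>\sqrt{2k}-3/2$. The base $q_k$ in Theorem 6.1 is thus optimal up to an absolute constant factor.
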